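# Single Loop Gaussian Homotopy with Optimal Error Tolerance for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The single loop Gaussian homotopy (SLGH) method of Iwakiri, Wang, Ito and Takeda finds an $\epsilon$-stationary point of a smooth function on $\mathbb R^d$ from $O(d/\epsilon^2)$ function values, or $O(d/\epsilon^4)$ stochastic ones, if their error is $\nu=O(\epsilon^2/d^3)$. We give a single loop method that tolerates errors up to a constant multiple of $\epsilon^2$, and we prove a matching lower bound in high dimension. With unit problem constants and $\lambda=\sqrt d\,\nu/\epsilon^2$, the query complexity is of order
$$\big(d+d\lambda^2+e^{\Theta(\lambda^2)}\big)\epsilon^{-2},$$
with an additional $d\epsilon^{-3}$ in the stochastic setting. The exponential term is not multiplied by the dimension. This comes from a new estimator, which uses scalar queries to decide where the gradient of the homotopy function should be evaluated. As a consequence, we determine the largest error tolerable with a given query budget up to a constant factor.

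## 1 Introduction

We study the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\mathbb E_\xi[\bar f(x;\xi)],$$
where $f$ is $L$-smooth and non-convex. The deterministic setting is the case without $\xi$. An algorithm sees $\bar f$ only through a function $\bar f'$ with $|\bar f'-\bar f|\le\nu$, which may be discontinuous and have many spurious minima. It must return $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. With $\Delta$ a bound on the initial gap, our results depend on
$$K=\frac{L\Delta}{\epsilon^2},\qquad \lambda=\frac{\sqrt d\,L\nu}{\epsilon^2}.$$

Gaussian homotopy (GH) methods descend on a smoothed objective while reducing the smoothing parameter $t$. Iwakiri et al. [1] showed that $x$ and $t$ can be updated in one loop, at the rates of gradient descent and its stochastic and zeroth-order versions. Their theorems allow an error of $\nu=O(\epsilon^2/d^3)$, that is, $\lambda=O(d^{-5/2})$.

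**Related research on error tolerance.** For exact values, the rate $O(dK)$ is due to Nesterov and Spokoiny [2]. Xia and Yuan [3] recently proved it optimal when $d\gtrsim K\log K$. Variance reduction gives $O(d\epsilon^{-3})$ for exact stochastic values [4, 5].

For bounded errors, Jin et al. [6] determined the tolerance of polynomial-query algorithms up to logarithms. They seek second-order stationary points and assume a Lipschitz Hessian. For highly smooth strongly convex problems, Loginov et al. [7] tolerate errors of scale $d^{-1/2}$ at the optimal query cost. Their errors may be adaptive, and their bounds on the tolerance differ by a factor $\sqrt{\log Q}$ for $Q$ queries. We know of no earlier result that determines how the cost of finding a stationary point depends on $\nu$. Appendix A discusses further work.

**Table 1.** Query complexity for constant $L,\Delta,\sigma,t_1$ and a tuned decreasing factor $\gamma$. The last column holds for all $\nu\le c\epsilon^2/L$. Its zeroth-order entries are matched by Theorem 4.1.

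| Setting | SLGH [1] | This paper |
|---|---|---|
| first-order, deterministic | $\epsilon^{-2}$ if $\lambda=0$ | $e^{O(\lambda^2)}\epsilon^{-2}$ |
| first-order, stochastic | $\epsilon^{-4}$ if $\lambda=0$ | $\epsilon^{-3}+e^{O(\lambda^2)}\epsilon^{-2}$ |
| zeroth-order, deterministic | $d\epsilon^{-2}$ if $\lambda=O(d^{-5/2})$ | $(d+d\lambda^2+e^{\Theta(\lambda^2)})\epsilon^{-2}$ |
| zeroth-order, stochastic | $d\epsilon^{-4}$ if $\lambda=O(d^{-5/2})$ | $d\epsilon^{-3}+(d\lambda^2+e^{\Theta(\lambda^2)})\epsilon^{-2}$ |

**Motivation for this work.** A main purpose of smoothing is to remove the local minima caused by a small perturbation of the objective. We therefore ask how large a perturbation can be removed, and at what cost. The known bias bounds for linear gradient estimators are useful only for $\lambda\lesssim1$. We show that a nonlinear estimator goes further, at a cost that grows only quadratically in $\lambda$ until $\lambda\asymp\sqrt{\log d}$.

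**Contributions.**

(1) We propose a recentred SLGH method (RSLGH). It keeps the deterministic rate of [1] under errors larger by a factor $d^{5/2}$, and it lowers the stochastic rate by a factor $1/\epsilon$. It needs neither boundedness nor Lipschitz continuity of $f$. The rates at $\nu=0$ are known for other methods. The new part is the dependence on $\nu$, in particular the additive form $d\lambda^2+e^{O(\lambda^2)}$.

(2) We prove that every term of the zeroth-order bound is necessary for all randomized algorithms when $d\gtrsim K\log K$. Only absolute constants, including the one in the exponent, are left open.

(3) In this regime, we show that the largest error tolerable with $Q$ queries in the deterministic setting is
$$\Theta\left(\frac{\epsilon^2}{L\sqrt d}\,\min\left\{\sqrt{\frac{Q}{dK}},\ \sqrt{\log Q}\right\}\right)\qquad\text{for }CdK\le Q\le e^{cd}.\tag{1}$$

## 2 Standard single loop Gaussian homotopy method

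**Notation:** We assume $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for random $X$. A prime marks a function with error. A dot marks the derivative of a function of one variable.

**Definition 2.1.** The GH function of $f$ is $F(x,t)=\mathbb E[f(x+tv)]$, where $v\sim\mathcal N(0,I_d)$. The GH functions of $f'$ and $\bar f'$ are written $F'$ and $\bar F'$.

SLGH moves $x$ along an estimate of $-\nabla_xF'(x,t)$. In the same iteration it multiplies $t$ by a factor of at most $\gamma<1$, until $t$ reaches a floor. Since $\nabla_xF(x,t)=\mathbb E\nabla f(x+tv)$ and $\nabla_x(F'-F)(x,t)=t^{-1}\mathbb E[(f'-f)(x+tv)\,v]$, we have
$$\|\nabla_xF'(x,t)-\nabla f(x)\|\le Lt\sqrt d+\nu/t.\tag{2}$$
The minimum of the right side over $t$ is $2\epsilon\sqrt\lambda$, which is too large when $\lambda\gg1$.

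## 3 Recentred single loop Gaussian homotopy algorithm

**Assumption A1.**

(i) Each $\bar f(\cdot;\xi)$ is $L$-smooth, $f=\mathbb E\bar f$, and $\nabla f=\mathbb E\nabla\bar f$.

(ii) $f(x_1)-\inf f\le\Delta$.

(iii) $\mathbb E\|\nabla\bar f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption A2.** There is a fixed measurable function $\bar f'$ with $|\bar f'-\bar f|\le\nu$ everywhere. An algorithm may draw independent samples $\xi$ and query $\bar f'(x;\xi)$ for any $x$ and any sample drawn. It observes only these values.

Both follow from the assumptions of [1].

### 3.1 Motivation

We first explain the idea informally, in the deterministic setting. Fix $x$, take $t\asymp\epsilon/(L\sqrt d)$, and for $u\sim\mathcal N(0,I_d)$ consider
$$\psi(u)=\frac{F'(x+tu,t)-F'(x-tu,t)}{2t}\approx\langle\nabla f(x),u\rangle.$$
The $L^q$ norm of the linear part grows like $\sqrt q\,\|\nabla f(x)\|$. The error contributes at most $\nu/t\asymp\lambda\epsilon$ for every $q$. So for even $q\gtrsim\lambda^2$, the vector $\mathbb E[u\psi^{q+1}]$ is correlated with $\nabla f(x)$ unless $x$ is nearly stationary.

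Direct sampling of this vector leads to the cost $d\,e^{O(q)}$, because it needs $d$ occurrences of a rare event. We use Stein's identity instead:
$$\mathbb E[u\,\psi(u)^{q+1}]=(q+1)\,\mathbb E[\psi(u)^q\,\nabla\psi(u)].\tag{3}$$
The right side is a weighted mean of GH gradients at the shifted centres $x\pm tu$. The weights are scalars, so finding the centres with large weight has a cost independent of $d$. The gradient queries are then spent only on those centres.

### 3.2 RSLGH algorithm

The estimator takes finitely many $L$-smooth functions $\phi(\cdot;j)$, $j\in[m]$, accessed through functions $\phi'(\cdot;j)$ with error at most $\nu$. Let $q$ be even with $2\le q\le2d$, and let $C_1$ be a large absolute integer. Set
$$M=C_1^{\,q},\qquad \theta=\frac\nu t+13Lt\sqrt{qd},\qquad D(y;j)=\frac{\phi'(x+ty;j)-\phi'(x-ty;j)}{2t}.$$
Each copy below uses a fresh $v\sim\mathcal N(0,I_d)$ and a fresh uniform $j\in[m]$.

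> **Algorithm 1: Recentred estimator $\mathrm{Est}(\phi',x,t)$**
>
> 1. Draw independent $u_1,\dots,u_M\sim\mathcal N(0,I_d)$. Let $Y_i$ be the mean of $M^2$ copies of $D(u_i+v;j)$.
> 2. Set $\pi_i=Y_i^q\big/\big(M\theta^q+\sum_lY_l^q\big)$.
> 3. Return the mean $G$ of $dq$ conditionally independent copies of the following vector. It is $0$ with probability $1-\sum_i\pi_i$, and with probability $\pi_i$ it is
> $$g(u_i;v,j)=\tfrac12\big[D(u_i+v;j)-D(u_i-v;j)\big]v.$$

One call makes at most $2M^3+4dq$ queries.

For small absolute constants $c_0,c_1$, set
$$\epsilon_0=c_0\epsilon,\qquad t_*=\frac{\epsilon_0}{L\sqrt d},\qquad\beta=\frac{c_1}L.$$
Let $q$ be the smallest even integer that is at least $\max\{2,\,dL^2\nu^2/\epsilon_0^4\}$. Then $q\le2+\lambda^2/c_0^4$, and $q\le2d$ whenever $\nu\le\epsilon_0^2/L$.

Given $t_1\ge t_*$ and $\gamma\in(0,1)$, define
$$k_0=\left\lceil\frac{\log(t_1/t_*)}{\log(1/\gamma)}\right\rceil,\qquad K_\gamma=1+K+k_0+\frac{L^2t_1^2}{(1-\gamma)\epsilon^2},\qquad T=2\lceil K_\gamma/c_0^2\rceil.$$
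The step size is $\beta_k=\beta/d$ for $k\le k_0$, which is the order used in the zeroth-order method of [1]. For $k>k_0$ it is $\beta_k=\beta$.

> **Algorithm 2: Deterministic/Stochastic RSLGH**
>
> For $k=1,\dots,T$:
>
> 1. Let $\phi_k'$ be the single function $f'$ (deterministic) or the family (4) below (stochastic).
> 2. Set $G_k=\mathrm{Est}(\phi'_k,x_k,t_k)$ and $x_{k+1}=x_k-\beta_kG_k$.
> 3. Choose $t_{k+1}\in[t_*,\max\{t_*,\gamma t_k\}]$ by any rule based on the past.
>
> Return $\hat x$, drawn uniformly from $x_{T/2+1},\dots,x_T$.

Step 3 covers both the fixed-ratio rule and the derivative rule of [1], with floor $t_*$.

In the stochastic setting we use control variates in the manner of SPIDER [4]. Let $\omega=(\xi,U)$, where $U=(U_1,\dots,U_d)$ is an independent uniformly random orthonormal basis. With $h=\epsilon_0/L$, put
$$\ell(x;\omega)=\sum_{i=1}^d\frac{\bar f'(x+hU_i;\xi)-\bar f'(x-hU_i;\xi)}{2h}\,U_i.$$
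Let $\tau=\lceil\sqrt q\rceil$, and let $P$ be the smallest positive multiple of $\tau$ with $P\ge\sigma/\epsilon_0$. We maintain an anchor $a_k$ and a vector $p_k$, always using fresh copies of $\omega$.

- If $P$ divides $k-1$, set $a_k=x_k$ and let $p_k$ be the mean of $P^2$ copies of $\ell(x_k;\omega)$.
- Otherwise, if $\tau$ divides $k-1$, set $a_k=x_k$ and let $p_k-p_{k-1}$ be the mean of $P\tau$ copies of $\ell(x_k;\omega)-\ell(x_{k-\tau};\omega)$.
- Otherwise, set $(a_k,p_k)=(a_{k-1},p_{k-1})$.

Then draw $\omega_1,\dots,\omega_{\tau^2}$, write $\xi_j$ for the sample in $\omega_j$, and set
$$\phi'_k(y;j)=\bar f'(y;\xi_j)+\langle p_k-\ell(a_k;\omega_j),y\rangle,\qquad j\in[\tau^2].\tag{4}$$
The family $\phi_k$ is defined in the same way from $\bar f$.

### 3.3 Convergence analysis for RSLGH

Proofs are in Appendix B. The first lemma shows that recentring divides the effect of the error by $\sqrt q$, while the smoothing bias stays of order $Lt\sqrt d$.

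**Lemma 3.1.** Let $w=\frac1m\sum_j\nabla\phi(x;j)$, $s^2=\frac1m\sum_j\|\nabla\phi(x;j)-w\|^2$ and $\delta^2=(\theta^2+s^2)/q$. The output of Algorithm 1 satisfies
$$\langle w,\mathbb EG\rangle\ge\frac{\|w\|^2}{100}-2\delta^2,\qquad\mathbb E\|G\|^2\le C(\|w\|^2+\delta^2).$$

Let $w_k,s_k$ be these quantities for $\phi_k$ at $x_k$, and put $\mathcal E_k=\|w_k-\nabla f(x_k)\|^2+s_k^2/q$. In the deterministic setting $\mathcal E_k=0$.

**Lemma 3.2.** Under Assumptions A1 and A2,
$$\sum_{k=1}^T\mathbb E\,\mathcal E_k\le CT\epsilon_0^2+CL^2\sum_{k=1}^T\mathbb E\|x_{k+1}-x_k\|^2.$$

**Theorem 3.3 (Convergence of RSLGH, deterministic setting).** Let Assumptions A1 and A2 hold with $\nu\le c_0^2\epsilon^2/L$. For every $\gamma\in(0,1)$ and $t_1\ge t_*$, Algorithm 2 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with
$$O\Big(K_\gamma\big[d(1+\lambda^2)+e^{C\lambda^2}\big]\Big)\quad\text{queries}.$$

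**Theorem 3.4 (Convergence of RSLGH, stochastic setting).** Under the same conditions, the stochastic version achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with
$$O\left(K_\gamma\Big[d\Big(1+\lambda^2+\frac\sigma\epsilon\Big)+e^{C\lambda^2}\Big]+\frac{d\sigma^2}{\epsilon^2}\right)\quad\text{queries}.$$

Treat $L,\Delta,t_1$ and $1/(1-\gamma)$ as bounded, as [1] does. Then $K_\gamma=O(\epsilon^{-2}+\log d)$, and $K_\gamma=O(\epsilon^{-2})$ if also $\gamma\le d^{-\epsilon^2}$. For arbitrary $L$ and $\Delta$, the choice $t_1=t_*$, $\gamma=1/2$ gives $K_\gamma=O(1+K)$.

The same analysis covers the first-order oracle of [1].

**Corollary 3.5 (First-order setting).** If $\nabla_x\bar F'(x,t;\xi)$ can also be queried at unit cost, then $O\big(K_\gamma[e^{C\lambda^2}+\sigma/\epsilon]+\sigma^2/\epsilon^2\big)$ queries suffice. If $\lambda\le c_0^2$, no function values are needed.

## 4 Optimality of the zeroth-order bounds

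Let $Q^*$ be the least number of value queries with which some randomized algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on all instances satisfying A1 and A2. The algorithm knows all parameters and may reuse samples freely. Proofs are in Appendix C.

**Theorem 4.1 (Lower bound).** Suppose $d\ge C$, $K\ge C$ and $\nu\le\epsilon^2/L$. With $\tilde K=\min\{K,d/\log d\}$,
$$Q^*\ge c\left(\tilde K\Big[d\Big(1+\lambda^2+\frac\sigma\epsilon\Big)+e^{c\lambda^2}\Big]+\frac{d\sigma^2}{\epsilon^2}\right).$$
The terms without $\sigma$ hold already for deterministic instances.

**Corollary 4.2 (Error tolerance).** In the deterministic setting with $C\le K\le d/\log d$:

(i) $Q^*=\Theta(dK(1+\lambda^2))$ whenever $\lambda^2\le c\log d$.

(ii) The supremum of the error levels $\nu$ for which $Q^*\le Q$ is given by (1).

In particular, the error-free rate $O(dK)$ is attainable exactly when $\nu=O(\epsilon^2/(L\sqrt d))$.

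## 5 Summary and future work

Evaluating the homotopy gradient at reweighted centres gives a single loop method with optimal error tolerance. The result is theoretical: the constant $C_1$ is large, and we report no experiments. As in [1], the guarantee concerns stationarity and does not bound the objective value reached.

Our analysis does not determine the best constant in the exponent. It also leaves a gap in the dependence on $K$ when $d$ is small compared with $K\log K$. The lower bound concerns the class A1–A2, and its instances are not bounded functions.

## A Related work

**Homotopy and reweighting.** General smoothing schedules are analysed in [8]. Nonlinear weights on Gaussian samples are used in [9, 10] to approach global optima. Our weights have a different role: they select the centres at which gradients are estimated.

**Variance reduction.** The recursion for $p_k$ is that of [4], run on every $\tau$-th iterate. The estimator $\ell$ is the random-frame central difference, analysed with the Poincaré inequality as in [7].

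**Lower bounds.** Our exponential term uses the known device of erasing the objective near a hidden equator [6, 11, 12, 13]. Randomly rotated chains come from [14]. The first-order $\epsilon^{-3}$ lower bound under mean-squared smoothness is due to [15]. Xia and Yuan [3] combine a chain with a second block of variables that hides one direction per stage. Our instance has this architecture, with different component functions, and the term $d\tilde K$ recovers their exact-value bound. Their model has no value error and does not require smooth sample functions.

## B Proofs for theorems and lemmas in Section 3

We use the following standard facts. Let $u\sim\mathcal N(0,I_d)$, let $p\ge2$ be even, and let $b\in\mathbb R^d$. Then
$$\tfrac12\sqrt p\,\|b\|\le\|\langle b,u\rangle\|_p\le\sqrt p\,\|b\|,\qquad\|u\|_p\le\sqrt{d+p}.$$
For a $C^1$ function $R$ whose gradient grows at most polynomially, the Maurey–Pisier inequality [16] gives
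$$\|R(u)-\mathbb ER(u)\|_p\le\tfrac\pi2\sqrt p\,\|\nabla R(u)\|_p.\tag{5}$$

### B.1 The estimator

**Proof for Lemma 3.1:** In Steps 1–3, the constants $C$ do not depend on $C_1$.

*Step 1: moments.* With $w_j=\nabla\phi(x;j)$, write
$$D(y;j)=\langle w_j,y\rangle+R(y;j)+e(y;j),$$
where $e$ is the contribution of $\phi'-\phi$. Then $|e|\le\nu/t$, the function $R(\cdot;j)$ is odd, and $\|\nabla R(y;j)\|\le Lt\|y\|$.

Let $\psi(u)=\mathbb E_{v,j}D(u+v;j)$ and $r(u)=\psi(u)-\langle w,u\rangle$. The function $\psi$ is smooth, and $\nabla\psi(u)=\mathbb E_{v,j}\,g(u;v,j)$.

The part of $r$ coming from $e$ has value and gradient bounded by $\nu/t$. The part coming from $R$ is odd, and its gradient has norm at most $Lt(\|u\|+\sqrt d)$. Since $\|u\|_{4q}\le3\sqrt d$ and $4\pi<13$, inequality (5) gives
$$\|r\|_{4q}\le\theta,\qquad\|\nabla r\|_{4q}\le\theta.$$

Put $A=\sqrt q\,\|w\|+\theta$, $Z=\mathbb E\psi^q+\theta^q$ and $\rho=\psi^q/Z$. The triangle inequality gives $\frac12\sqrt q\,\|w\|\le\|\psi\|_q+\theta$. Hence
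$$A\le5Z^{1/q},\quad\|\psi\|_{4q}\le2A,\quad\|\nabla\psi\|_{4q}\le A,\quad\|\rho\|_1\le1,\quad\|\rho\|_4\le10^q.\tag{6}$$

*Step 2: the ideal direction.* Let $\mu=\mathbb E[\rho\nabla\psi]$ and $a=\|\psi\|_{q+2}$. Gaussian integration by parts gives (3). Together with Hölder's inequality it yields
$$(q+1)\langle w,\mu\rangle=\frac{\mathbb E[(\psi-r)\psi^{q+1}]}Z\ge\frac{a^{q+1}(a-\theta)}Z.$$
If $a\ge\theta$, then $Z\le2a^q$, so the right side is at least $a(a-\theta)/2\ge(a^2-\theta^2)/4$. If $a<\theta$, it is at least $-\theta^2$, because $Z\ge\theta^q$. In both cases it is at least $(a^2-5\theta^2)/4$. Since $a^2\ge q\|w\|^2/8-\theta^2$, we obtain
$$\langle w,\mu\rangle\ge\|w\|^2/48-\tfrac32\delta^2.\tag{7}$$

Interpolation between $L^1$ and $L^2$ gives $\|\rho\|_{q/(q-1)}\le\|\rho\|_2^{2/q}\le100$. For a unit vector $b$, (3) therefore implies
$$(q+1)|\langle b,\mu\rangle|=|\mathbb E[\rho\,\langle b,u\rangle\psi]|\le100\,\|\langle b,u\rangle\|_{2q}\|\psi\|_{2q}.$$
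Thus
$$\|\mu\|\le CA/\sqrt q\le C(\|w\|+\delta).\tag{8}$$

*Step 3: sampled weights.* Let $\bar G=\sum_i\pi_i\nabla\psi(u_i)$. Define $\pi^\circ$ and $\bar G^\circ$ in the same way, with $\psi(u_i)$ in place of $Y_i$. Set
$$W=\frac{\theta^q}Z+\frac1M\sum_i\rho(u_i),\qquad\Gamma=\max_i\|\nabla\psi(u_i)\|,\qquad\mathcal G=\{W\ge1/2\}.$$
By (6), $\mathbb EW=1$, $\operatorname{Var}W\le100^q/M$, and $\|\Gamma\|_4\le\|\Gamma\|_8\le M^{1/8}A$. Since $\|\bar G\|\le\Gamma$, the inequalities of Hölder and Chebyshev give
$$\|(\bar G-\mu)1_{\mathcal G^c}\|_2\le CM^{1/8}A\,(100^q/M)^{1/4}.\tag{9}$$
Next,
$$\bar G^\circ-\mu=\frac1W\Big[\frac1M\sum_i\rho(u_i)\nabla\psi(u_i)-\mu+(1-W)\mu\Big].$$
By independence, (6) and (8),
$$\|(\bar G^\circ-\mu)1_{\mathcal G}\|_2\le C\,10^qM^{-1/2}A.\tag{10}$$

To compare $\pi$ with $\pi^\circ$, let $y=(\theta,M^{-1/q}Y_1,\dots,M^{-1/q}Y_M)$, indexed from $0$, and define $y^\circ$ likewise. With $|\cdot|_q$ the $\ell_q$ norm, $\pi_i=(y_i/|y|_q)^q$. For unit vectors $b,\tilde b$ of $\ell_q$, factoring $b_i^q-\tilde b_i^q$ and applying Hölder's inequality gives $\sum_i|b_i^q-\tilde b_i^q|\le q|b-\tilde b|_q$. Consequently
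$$\sum_i|\pi_i-\pi_i^\circ|\le2q\,|y-y^\circ|_q/|y^\circ|_q.$$
On $\mathcal G$ we have $|y^\circ|_q=(WZ)^{1/q}\ge A/10$. With $\Xi=\max_i|Y_i-\psi(u_i)|$, it follows that $\|\bar G-\bar G^\circ\|\le20q\,\Xi\Gamma/A$ on $\mathcal G$.

Let $V(u)=\mathbb E_{v,j}D(u+v;j)^2$. Applying (5) to each $R(\sqrt2\,\cdot\,;j)$ gives
$$\|V\|_2\le\frac1m\sum_j\|D(u+v;j)\|_4^2\le C(A^2+s^2).$$
Also $\mathbb E[\Xi^2\mid u_1,\dots,u_M]\le M^{-2}\sum_iV(u_i)$. Hence $\mathbb E[\Xi^2\Gamma^2]\le M^{-1}\|V\|_2\|\Gamma\|_4^2$, and
$$\|(\bar G-\bar G^\circ)1_{\mathcal G}\|_2\le CqM^{-3/8}(A+s).\tag{11}$$

The bounds (9)–(11) sum to at most $C\,10^qM^{-1/8}(A+s)$. Fix $C_1$ so large that $C\,10^qM^{-1/8}\le1/(200\sqrt q)$ for all $q\ge2$. Then
$$\|\bar G-\mu\|_2\le(\|w\|+2\delta)/200.\tag{12}$$

*Step 4: the output.* Given the $u_i$ and $Y_i$, the mean of $G$ is $\bar G$. By (7) and (12),
$$\langle w,\mathbb EG\rangle\ge\frac{\|w\|^2}{48}-\frac32\delta^2-\frac{2\|w\|^2+\delta^2}{200},$$
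which proves the first claim.

For fixed $u$ and $j$, the function $v\mapsto R(u+v;j)-R(u-v;j)$ is odd, and its gradient has norm at most $2Lt(\|u\|+\|v\|)$. By (5) with $p=4$ and the Cauchy–Schwarz inequality,
$$\mathbb E_{v,j}\|g(u;v,j)\|^2\le Cd\big(\|w\|^2+s^2+\nu^2/t^2+L^2t^2(\|u\|^2+d)\big).\tag{13}$$
Moreover, $\mathbb E\sum_i\pi_i\|u_i\|^2\le\mathbb E\max_i\|u_i\|^2\le M^{1/(2q)}\|u\|_{4q}^2\le Cd$. Averaging $dq$ copies gives
$$\mathbb E\|G\|^2\le\mathbb E\|\bar G\|^2+C(\|w\|^2+s^2+\theta^2)/q.$$
The second claim now follows from (8) and (12). $\square$

### B.2 The control variates

**Proof for Lemma 3.2:** Fix $x$ and $\xi$. The component of $\ell(x;\omega)-\nabla\bar f(x;\xi)$ along $U_i$ is an odd $Lh$-Lipschitz function of $U_i$, plus a term bounded by $\nu/h$. The Poincaré inequality on the unit sphere has constant $1/(d-1)$, so
$$\mathbb E_U\|\ell(x;\omega)-\nabla\bar f(x;\xi)\|^2\le2d\Big(\frac{L^2h^2}{d-1}+\frac{\nu^2}{h^2}\Big)\le4q\epsilon_0^2.\tag{14}$$

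Write $\bar\ell(x)=\mathbb E\ell(x;\omega)$ and $\Lambda_i=L^2\,\mathbb E\|x_{i+1}-x_i\|^2$, with $\Lambda_i=0$ for $i\le0$. The vector $p_k-\bar\ell(a_k)$ is a sum of martingale differences, starting from the latest index $i\le k$ with $P\mid i-1$. The first has second moment at most $(2\sigma^2+8q\epsilon_0^2)/P^2\le10\epsilon_0^2$. There are at most $P/\tau$ others. The one made at iteration $i$ has second moment at most
$$\frac{24q\epsilon_0^2+3L^2\,\mathbb E\|x_i-x_{i-\tau}\|^2}{P\tau}\le\frac{24q\epsilon_0^2}{P\tau}+\frac3P\sum_{l=i-\tau}^{i-1}\Lambda_l.$$
Since $q\le\tau^2$,
$$\mathbb E\|p_k-\bar\ell(a_k)\|^2\le34\epsilon_0^2+\frac3P\sum_{l=k-P}^{k-1}\Lambda_l.$$

Now put $X_j=\nabla\bar f(x_k;\xi_j)-\ell(a_k;\omega_j)$. Given the past and $p_k$, these vectors are independent with mean $\nabla f(x_k)-\bar\ell(a_k)$. By (14),
$$\mathbb E\|X_j\|^2\le8q\epsilon_0^2+2\tau\sum_{l=k-\tau}^{k-1}\Lambda_l.$$
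We have $w_k=p_k+\tau^{-2}\sum_jX_j$ and $s_k^2\le\tau^{-2}\sum_j\|X_j\|^2$. Using $q\le\tau^2\le4q$, we get
$$\mathbb E\,\mathcal E_k\le C\Big(\epsilon_0^2+\frac1P\sum_{l=k-P}^{k-1}\Lambda_l+\frac1\tau\sum_{l=k-\tau}^{k-1}\Lambda_l\Big).$$
Summing over $k$ proves the lemma. $\square$

### B.3 Convergence

**Proof for Theorems 3.3 and 3.4:** The constants in Lemmas 3.1 and 3.2 do not depend on $c_0$ or $c_1$. We choose $c_1$ first and $c_0$ afterwards.

Let $b_k=L^2d\max\{t_*,\gamma^{k-1}t_1\}^2$. The choice of $q$ gives $\nu^2/(qt_k^2)\le\epsilon_0^2\le b_k$. So at iteration $k$ we have $\delta^2\le340b_k+\mathcal E_k$. Apply Lemma 3.1 conditionally on $\phi_k,x_k,t_k$. Then replace $w_k$ by $\nabla f(x_k)$, using Young's inequality and the second moment bound. This gives
$$\mathbb E\langle\nabla f(x_k),G_k\rangle\ge\tfrac1{400}\mathbb E\|\nabla f(x_k)\|^2-C(\mathbb E\mathcal E_k+b_k),$$
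$$\mathbb E\|G_k\|^2\le C\big(\mathbb E\|\nabla f(x_k)\|^2+\mathbb E\mathcal E_k+b_k\big).$$
All these moments are finite by induction on $k$. Define
$$S=\sum_{k=1}^T\beta_k\mathbb E\|\nabla f(x_k)\|^2,\qquad E=\beta\sum_{k=1}^T\mathbb E\mathcal E_k,\qquad B=\sum_{k=1}^T\beta_kb_k.$$
Since $\beta_k\le\beta$, we have $\sum_k\mathbb E\|x_{k+1}-x_k\|^2\le C\beta(S+E+B)$. The descent inequality for $f$, summed over $k$, gives
$$S/400\le\Delta+C(E+B)+Cc_1(S+E+B).$$
Lemma 3.2 gives
$$E\le C\beta T\epsilon_0^2+Cc_1^2(S+E+B).$$
For small $c_1$, these two inequalities imply $S\le C(\Delta+B+\beta T\epsilon_0^2)$.

We have $\beta_k=\beta/d$ for $k\le k_0$ and $b_k=\epsilon_0^2$ for $k>k_0$. Therefore $B\le\beta L^2t_1^2/(1-\gamma)+\beta T\epsilon_0^2$. Since $T/2\ge k_0$,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2S}{\beta T}\le C\Big(\frac{K_\gamma\epsilon^2}T+\epsilon_0^2\Big)\le Cc_0^2\epsilon^2.$$
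This is at most $\epsilon^2$ for small $c_0$.

The calls to Algorithm 1 cost $O(T(C_1^{3q}+dq))$ queries. In the stochastic setting, computing the $p_k$ and the families (4) costs at most
$$(1+T/P)\,2dP^2+(T/\tau)\,4dP\tau+2d\tau^2T$$
further queries. Substituting $T=O(K_\gamma)$, $q\le2+\lambda^2/c_0^4$ and $P\le\tau+\sigma/\epsilon_0$ gives both bounds. $\square$

**Proof for Corollary 3.5:** Replace $g(u;v,j)$ by its mean over $v$, which is the average of the GH gradients of $\phi'(\cdot;j)$ at $x\pm tu$. Its norm is at most $\|w_j\|+Lt(\|u\|+\sqrt d)+\nu/t$. Thus (13) holds without the leading factor $d$, and $q$ copies suffice. Replace $\ell(x;\omega)$ by $\nabla_x\bar F'(x,t_*;\xi)$, which satisfies the final bound of (14) by (2). The rest of the proof is unchanged, and all factors $d$ disappear from the count.

If $\lambda\le c_0^2$, then $q=2$. In this case let $G$ be the mean over $j$ of the GH gradients of $\phi'(\cdot;j)$ at $x$. By (2), $\|G-w\|\le\theta\le\sqrt2\,\delta$, which implies both conclusions of Lemma 3.1. $\square$

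## C Proofs for Section 4

Auxiliary notation in this appendix is independent of Appendix B. The initial point is the origin. We work in normalized units, with error level $\tilde\nu$, and rescale in Section C.3.

### C.1 Adaptive linear measurements

**Lemma C.1.** Let $v\sim\mathcal N(0,I_n/n)$. An algorithm adaptively chooses $p_1,\dots,p_N$ in the unit ball and observes $\langle v,p_k\rangle+\eta_k$. Each $\eta_k$ is independent of $v$ and the past. Consider three cases:

(a) $\eta_k=0$, with $N_*=n$.

(b) $\eta_k$ has density $(2/\tilde\nu)\cos^2(\pi\eta/\tilde\nu)$ on $[-\tilde\nu/2,\tilde\nu/2]$, with $N_*=n^2\tilde\nu^2/(4\pi^2)$.

(c) $\eta_k\sim\mathcal N(0,\Lambda^2/n)$, with $N_*=n\Lambda^2$.

If the algorithm then chooses $y_1,\dots,y_l$ in the unit ball, then for every $s>0$,
$$\Pr\big[\max_i\langle v,y_i\rangle>2s\big]\le\frac N{N_*s^2}+l\,e^{-ns^2/2}.$$

**Proof:** Fix the algorithm's random seed and let $m$ be the posterior mean of $v$. We first show that $\mathbb E\|m\|^2\le N/N_*$.

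In case (a), $m$ is the projection of $v$ onto the span of the $p_k$. After Gram–Schmidt orthogonalization, each new direction adds $1/n$ to $\mathbb E\|m\|^2$.

In cases (b) and (c), we use the van Trees argument [17]. The noise density $\varrho$ is $C^1$ and has Fisher information $I=n^2/N_*$. The gradient in $v$ of the joint log-density of $v$ and the observations is
$$\Sigma=-nv-\sum_k(\dot\varrho/\varrho)(\eta_k)\,p_k.$$
Its terms are orthogonal in $L^2$, so $\mathbb E\|\Sigma\|^2\le n^2+NI$. Integration by parts in $v$ gives $\mathbb E\langle v-m,\Sigma\rangle=-n$. Hence $\mathbb E\|v-m\|^2\ge n^2/(n^2+NI)$, and $\mathbb E\|m\|^2=1-\mathbb E\|v-m\|^2\le N/N_*$.

In case (a), the posterior is Gaussian with covariance at most $I_n/n$. In the other cases, its density is $e^{-n\|v\|^2/2}$ times a log-concave function. Every such density has covariance at most $I_n/n$ [18], and exponential tilting preserves this form. So in all cases, for $\|y\|\le1$, the posterior log-moment generating function of $\langle v-m,y\rangle$ has second derivative at most $1/n$. This gives $\Pr[\langle v-m,y_i\rangle>s]\le e^{-ns^2/2}$. A union bound and Markov's inequality for $\|m\|^2$ finish the proof. $\square$

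### C.2 The hard function

Let $n=\lfloor d/2\rfloor$ and write points as $(x,y)\in\mathbb R^{d-n}\times\mathbb R^n$. Take orthonormal vectors $e_1,\dots,e_J\in\mathbb R^{d-n}$ and vectors $v_1,\dots,v_J\in\mathbb R^n$. Put $z_j=\langle e_j,x\rangle$ and $x_\perp=x-\sum_jz_je_j$.

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\alpha$ be a small absolute constant, $\kappa=\alpha^3$, and $R=C_2\sqrt J$. Define
$$a(z)=\int_0^z\min\{2(s-2\kappa)_+,1\}\,ds,\qquad b(z)=z^2\zeta(z/\kappa),\qquad\iota(s)=1-\zeta(8s/\alpha),$$
$$D_j=\|y\|^2+\|x_\perp\|^2+\sum_{i<j}(z_i-1)^2+z_j^2+\sum_{i>j}b(z_i),\qquad\chi_j=\zeta(10D_j),$$
$$h_j=\chi_j\big[\alpha\langle v_j,y\rangle+4\kappa z_j\,\iota(\langle v_j,y\rangle)\big],$$
$$H=\zeta(\|x\|/R)\sum_{j=1}^J\big(a(z_j)+h_j\big),\qquad f=\tfrac12\|(x,y)\|^2-H.$$
Near the point $e_1+\dots+e_{j-1}$, the term $h_j$ pulls $y$ towards $\alpha v_j$. It reveals $e_j$ only after $y$ has become correlated with $v_j$.

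For $\Lambda\ge1$ and $\xi=(\xi_1,\dots,\xi_J)$, the stochastic version is
$$\bar f(x,y;\xi)=f(x,y)-\alpha\Lambda\,\zeta(\|x\|/R)\sum_j\chi_j\langle\xi_j,y\rangle.$$

**Lemma C.2.** The constants $\alpha$ and $C_2$ can be chosen so that the following holds whenever $\frac12\le\|v_j\|^2\le2$ and $\|\xi_j\|\le2$ for all $j$.

(i) $f$ is $C$-smooth, $H$ is $C\sqrt J$-Lipschitz, and $f(0)-\inf f\le2J$. Also $\bar f$ is $C\Lambda$-smooth and $\|\nabla\bar f-\nabla f\|\le C\Lambda$.

(ii) If $\|x\|\ge R$ or $z_J\le\kappa$, then $\|\nabla f(x,y)\|\ge2\kappa$.

(iii) Consider the conditions
$$(\mathrm A_j):\ \|x\|\ge2R\ \text{ or }\ \max_{i\ge j}z_i\le\kappa,\qquad(\mathrm B_j):\ \|y\|>1\ \text{ or }\ \langle v_j,y\rangle\le\alpha/8.$$
There are functions $\Phi_j$ and $p_j$ on $\mathbb R^d$, determined by $(e_i,v_i,\xi_i)_{i<j}$ and with $\|p_j\|\le1$, such that under both conditions
$$\bar f(x,y;\xi)=\Phi_j(x,y)-\langle v_j+\Lambda\xi_j,\,p_j(x,y)\rangle.\tag{15}$$

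**Proof:** In this proof $C$ does not depend on $\alpha$.

(i) The support of $\chi_j$ lies in $\{D_j\le1/5\}$. On this set $z_j<1/2$, and $z_i>1/2$ for $i<j$. So these sets are disjoint. Each $D_j$ is nonnegative with Hessian bounded by $C$, which implies $\|\nabla D_j\|^2\le CD_j$. Thus $\chi_j$ has gradient and Hessian bounded by $C$. Since $\kappa=\alpha^3$, the value, gradient and Hessian of $\sum_jh_j$ are bounded by $C\alpha$.

For small $\alpha$, the sum $S=\sum_j(a(z_j)+h_j)$ is therefore $3$-smooth, with $\|\nabla S\|\le\sqrt J+1$ and $|S|\le\sqrt J\|x\|+1$. For every $R\ge\sqrt J$, the product rule shows that $H$ is $C$-smooth and $\|\nabla H\|\le C_3\sqrt J$, with constants independent of $R$. Set $C_2=C_3+1$. Further, $f(0)=0$ and $f\ge\frac12\|x\|^2-\sqrt J\|x\|-1\ge-2J$. The bounds on $\bar f$ follow from the disjointness of the supports.

(ii) If $\|x\|\ge R$, then $\|\nabla f\|\ge R-C_3\sqrt J\ge1$. Suppose instead that $\|x\|<R$, $z_J\le\kappa$ and $\|\nabla f\|<2\kappa$. Let $\omega(z)=z-\dot a(z)$. This function equals $z$ for $z\le2\kappa$, equals $4\kappa-z$ on $[2\kappa,\frac12+2\kappa]$, and equals $z-1$ afterwards. Removing $\sum_jh_j$ from $f$ changes the gradient by at most $C\alpha$, so
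$$\|y\|^2+\|x_\perp\|^2+\sum_i\omega(z_i)^2\le C\alpha^2.$$
Hence each $z_i$ is within $C\alpha$ of $0$ or of $1$, and $z_J$ is near $0$. Let $j$ be the first index with $z_j$ near $0$. Since $b\le\omega^2$, we get $D_j\le C\alpha^2<1/10$. So in a neighbourhood of the point, $\chi_j=1$ and all other $\chi_i$ vanish. Therefore
$$\nabla_yf=y-\alpha v_j-4\kappa z_j\,\dot\iota(\langle v_j,y\rangle)\,v_j.$$
As $|z_j|\le C\alpha$ and $|\dot\iota|\le C/\alpha$, this gives $\|y-\alpha v_j\|\le C\kappa$. Then $\langle v_j,y\rangle\ge\alpha/2-C\kappa>\alpha/4$, so $\iota(\langle v_j,y\rangle)=1$. It follows that $\langle e_j,\nabla_xf\rangle=\omega(z_j)-4\kappa\le-2\kappa$, a contradiction.

(iii) Suppose $z_i\le\kappa$ for all $i\ge j$. Then $a(z_i)=0$ and $b(z_i)=z_i^2$ for $i\ge j$, and $\chi_i=0$ for $i>j$. The identity
$$\|x_\perp\|^2+\sum_{i\ge j}z_i^2=\|x\|^2-\sum_{i<j}z_i^2$$
expresses $D_1,\dots,D_j$ through $e_1,\dots,e_{j-1}$ alone. Under $(\mathrm B_j)$ we have $h_j=\alpha\chi_j\langle v_j,y\rangle$. Using these expressions at all points, let $p_j=\alpha\zeta(\|x\|/R)\chi_jy$, and let $\Phi_j$ collect the quadratic and the terms with index below $j$. This gives (15). If $\|x\|\ge2R$, both sides of (15) equal $\frac12\|(x,y)\|^2$. $\square$

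### C.3 The lower bound

Draw $(e_j)$ uniformly among orthonormal frames, and draw the $v_j$ independently from $\mathcal N(0,I_n/n)$. Call the instance *admissible* if $\frac12\le\|v_j\|^2\le2$ for all $j$. This fails with probability at most $2Je^{-cn}$. We use three oracles, corresponding to the cases of Lemma C.1.

(a) The oracle returns $f$ exactly.

(b) The oracle returns $f'(X)=\frac12\|X\|^2-H([X])+\eta_{[X]}$. Here $[X]$ rounds $X\in\mathbb R^d$ to a grid so fine that $|H(X)-H([X])|\le\tilde\nu/2$ on admissible instances. The variables $\eta$ are drawn in advance, independently for each grid point, from the density in case (b). Thus $f'$ is a fixed measurable function with $|f'-f|\le\tilde\nu$. We may assume that the algorithm queries only distinct grid points.

(c) The oracle returns $\bar f$ exactly. The $\xi_j$ are independent $\mathcal N(0,I_n/n)$ vectors, each replaced by $0$ if its norm exceeds $2$. By symmetry, $\mathbb E\bar f=f$.

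**Lemma C.3.** Let $d\ge C$, $1\le J\le cd/\log d$ and $n\le N_*\le d^3$. For each oracle, an algorithm with $Q\le cN_*J$ queries has, on some admissible instance, an output with $\|\nabla f\|\ge2\kappa$ with probability at least $1/2$.

**Proof:** Treat the output as query $Q+1$. We simulate the oracle in stages, starting from stage $1$. In stage $j$, a query that satisfies $(\mathrm B_j)$ is answered by the right side of (15). In cases (a) and (b) we set $\xi=0$, and in case (b) we add the grid noise. In case (c) we use the Gaussians before truncation. A query that violates $(\mathrm B_j)$ ends the stage and is passed, unanswered, to stage $j+1$. The simulation stops when stage $J$ ends or query $Q+1$ is answered.

Given $e_1,\dots,e_{j-1}$, the run up to the end of stage $j$ is independent of $e_j,\dots,e_J$. A uniform unit vector in $\mathbb R^k$ has inner product above $s$ with a fixed unit vector with probability at most $e^{-ks^2/2}$. Hence the probability that some query of some stage $j$ violates $(\mathrm A_j)$ is at most
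$$(Q+1)J^2\exp\big(-(n-J)\kappa^2/(8R^2)\big)\le(Q+1)J^2e^{-cd/J}.$$
At most $Q$ samples are used, so truncation affects one of them with probability at most $QJe^{-cn}$. Since $Q\le d^4$, these two events and inadmissibility have total probability at most $1/4$ under the stated conditions. Outside them, Lemma C.2(iii) shows that the simulated answers are the true ones.

Let $N=\lfloor\alpha^2N_*/4096\rfloor\ge1$. Call a stage *short* if it is reached and one of its first $N$ queries ends it. Condition on the run before stage $j$ and on all hidden variables with index below $j$. The vector $v_j$ and the components $\xi_j$ of all samples still have their prior laws. Imagine answering the next $N$ queries by the rule of stage $j$, whether or not they satisfy $(\mathrm B_j)$. This does not change whether the stage is short.

In cases (a) and (b), these answers are the measurements of Lemma C.1. In case (c), orthonormalize each measurement vector against those already used with the same sample in this stage. A vector in their span gives no new information. Any other vector gives one unit measurement of $v_j$ with fresh $\mathcal N(0,\Lambda^2/n)$ noise, so Lemma C.1 applies again. With $s=\alpha/16$ and $l=N$, it shows that a stage is short with probability at most $1/16+Ne^{-cn}\le1/8$.

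We may assume $Q<NJ/2$. Then stage $J$ can end only if more than $J/2$ stages are short, which has probability at most $1/4$ by Markov's inequality. So with probability at least $1/2$, the instance is admissible, the simulation is the true run, and the output satisfies $(\mathrm A_j)$ for some $j\le J$. Lemma C.2(ii) then applies to the output. Averaging over instances gives the claim. $\square$

**Proof for Theorem 4.1:** Replacing a function $f$ by $g\rho\,f(\cdot/\rho)$ multiplies gradients by $g$, smoothness by $g/\rho$, and gaps and errors by $g\rho$. Take $g=2\epsilon/\kappa$ and $\rho=C\Lambda g/L$, where $\Lambda=1$ for deterministic instances. The rescaled sample functions are $L$-smooth, and the gap is at most $CJ\Lambda\epsilon^2/L$. So $J=\lfloor c\tilde K/\Lambda\rfloor$ is allowed. The failure in Lemma C.3 makes the expected gradient norm at least $2\epsilon$.

For $\Lambda=1$, the error $\nu$ corresponds to $\tilde\nu=\nu/(g\rho)=c\lambda/\sqrt d$. Since $\lambda\le\sqrt d$, enlarging the constant in $\rho$ ensures $\tilde\nu\le\alpha/8$. It suffices to prove each term of the bound separately.

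*The terms $d\tilde K$ and $d\tilde K\lambda^2$.* Oracle (a) gives $Q^*\ge cd\tilde K$. For oracle (b), $N_*$ is of order $d\lambda^2$. If $N_*\ge n$, Lemma C.3 gives $Q^*\ge cd\tilde K\lambda^2$. Otherwise $\lambda=O(1)$, and this term is dominated by the first.

*The term $d\sigma^2/\epsilon^2$.* On $\mathbb R^d$, take $\bar f(y;\xi)=\frac12\|y\|^2-\langle v+\Lambda\xi,y\rangle$ with independent $v,\xi\sim\mathcal N(0,I_d/d)$. Here we rescale with $g=8\epsilon$ and $\rho=g/L$, and set $\Lambda=\sigma/g$. Assumption A1 holds when $\|v\|^2\le2$ and $K\ge64$.

Suppose $Q\le d\Lambda^2/160$. Orthonormalize the queries within each sample as above. Apply Lemma C.1(c), with $n=d$ and $s=1/4$, to the direction of the output $\hat y$. With probability at least $1/2$, we have both $\frac12\le\|v\|^2\le2$ and $\langle v,\hat y\rangle\le\|\hat y\|/2$. On this event
$$\|\nabla f(\hat y)\|^2=\|\hat y-v\|^2\ge\|\hat y\|^2-\|\hat y\|+\tfrac12\ge\tfrac14.$$
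After rescaling, the expected gradient norm is at least $2\epsilon$ on some valid instance.

*The term $d\tilde K\sigma/\epsilon$.* Use oracle (c) with $\Lambda=c\sigma/\epsilon$, so that the rescaled variance is at most $\sigma^2$. If $\Lambda<1$, this term is dominated by $d\tilde K$. If $J=0$, it is dominated by $d\sigma^2/\epsilon^2$. Otherwise $1\le\Lambda\le d$, and Lemma C.3 gives $Q^*\ge cn\Lambda^2J\ge cd\tilde K\sigma/\epsilon$.

*The exponential term.* Take $J=1$. Define $f'$ by deleting $h_1$ from $H$ at the points with $|\langle v_1,y\rangle|\le\tilde\nu$. At these points $\iota(\langle v_1,y\rangle)=0$ and $|h_1|\le\tilde\nu$, so $|f'-f|\le\tilde\nu$.

Run the algorithm on $\frac12\|\cdot\|^2$. Its $Q$ queries and its output are then independent of $(e_1,v_1)$. Call a point *uninformative* if it satisfies $(\mathrm A_1)$ and either $\|y\|>1$ or $|\langle v_1,y\rangle|\le\tilde\nu$. Each of the $Q+1$ points fails to be uninformative with probability at most
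$$e^{-cd}+2e^{-n\tilde\nu^2/2}\le3e^{-c\lambda^2}.$$
If all are uninformative, this run is also the run on $f'$. On admissible instances, Lemma C.2(ii) then applies to the output. Hence $Q^*+1\ge e^{c\lambda^2}/12$. Finally,
$$\tilde Ke^{c\lambda^2/2}\le\tilde K^2+e^{c\lambda^2}\le d\tilde K+e^{c\lambda^2}\le CQ^*.\qquad\square$$

**Proof for Corollary 4.2:** Here $\tilde K=K$, and we use Theorem 3.3 with $K_\gamma=O(K)$. Part (i) follows because $e^{C\lambda^2}\le d$ in the stated range.

For (ii), the conditions $K\le d$ and $Q\ge CdK$ give $Q/K\ge\sqrt{CQ}$. So Theorem 3.3 stays within the budget whenever $\lambda^2\le c\min\{Q/(dK),\log Q\}$. Its condition on $\nu$ holds because $\log Q\le cd$.

Conversely, Theorem 4.1 shows that the level $\nu=\epsilon^2/L$, and hence every larger level, needs more than $e^{cd}$ queries. At smaller levels it shows that $Q^*\le Q$ forces $\lambda^2\le C\min\{Q/(dK),\log Q\}$. Substituting $\nu=\lambda\epsilon^2/(L\sqrt d)$ gives (1). $\square$
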